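# Shadow Variables beyond One-sided Feedback: When Is Selection on Counterfactuals Identified?

Claude

*Autonomous unpublished manuscript*

## Abstract

We study decision making from observational data when historical choices may depend on the potential outcomes of all actions. No record contains everything that drives selection, so existing shadow variable methods do not apply. Under completeness and boundedness conditions, we prove that a shadow variable identifies the assignment mechanism if and only if that mechanism is the steady state of a process in which subjects switch actions at rates depending only on the outcome they currently experience. With two actions, this means that the log odds are additive in the two outcomes. For every other two-action mechanism with continuous outcomes, a shadow variable does not improve on the no-assumption bounds. For the identified class, we derive the efficiency bound and, for logit mechanisms, sharp bounds on the value of every decision rule. We also construct a learning method whose irreducible regret is of second order in the unexplained heterogeneity of effects, and show that this order is optimal.

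## 1 Introduction

Most decisions are choices among several actions that each produce an outcome. A patient takes one of several drugs, a borrower holds one of several loan products, and a worker is employed in one of several sectors. Records show only the outcome of the action taken. Yet that action usually depends on the other outcomes too: a patient is on the second drug partly because the first would serve her badly. To evaluate or learn a decision rule, one must correct for selection on outcomes that are never observed together.

Such selection violates the no unmeasured confounders (NUC) assumption. The usual remedy is an instrumental variable, which is often unavailable. Anonymous (n.d.) proposed using a shadow variable (SV) instead. An SV is a covariate that is related to the outcome but is independent of the action given the outcome and the other covariates. Those authors identify and efficiently estimate the value of a rule when feedback is one-sided, meaning that only one action has an outcome.

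Their argument, like the missing-data theory behind it (D'Haultfœuille, 2010; Miao et al., 2015), reweights the records in which everything that drives selection is observed. When selection depends on two potential outcomes, there are no such records. This leaves open whether SVs are a general tool for causal decision making or a device specific to one-sided feedback.

This paper answers that question. **First**, for any number of actions, we characterize the assignment mechanisms that an SV identifies. They are exactly those that could be generated, in steady state, by subjects who never see a counterfactual. **Second**, we prove an all-or-nothing result for two actions and continuous outcomes: outside this class, even a complete SV leaves the counterfactual means unrestricted. **Third**, we show that inside the class the model is equivalent to a conditional moment restriction, which yields the efficiency bound. For logit mechanisms we give sharp value bounds in closed form. **Fourth**, we reduce decision learning to weighted classification and prove a regret bound with a matching lower bound.

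## 2 Preliminaries

The action is $A\in\{0,\dots,k\}$, with $k\ge1$. The potential outcomes $\mathbf Y=(Y(0),\dots,Y(k))$ are bounded, and $Y=Y(A)$. The covariates are $\mathbf X=(\mathbf U,\mathbf Z)$. We observe independent copies of $\mathbf O=(\mathbf X,A,Y)$. A decision rule $\pi$ maps covariates to actions, and its value is

$$V(\pi)=\mathbb E\{m_{\pi(\mathbf X)}(\mathbf X)\},\qquad m_a(\mathbf x)=\mathbb E\{Y(a)\mid \mathbf X=\mathbf x\}.$$

Throughout, $\mathbf Z$ is an SV, meaning $\mathbf Z\perp\!\!\!\perp A\mid \mathbf U,\mathbf Y$. Equivalently,

$$\mathbb P(A=a\mid \mathbf X,\mathbf Y)=\varphi_a(\mathbf U,\mathbf Y).\tag{1}$$

We call $\varphi$ the assignment mechanism and usually suppress its argument $\mathbf U$. One-sided feedback is the case $k=1$, $Y(0)\equiv0$.

**Definition 2.1** *Let $q_{ab}(y)$, $a\ne b$, be positive functions that are bounded and bounded away from zero, and put $q_{aa}=-\sum_{b\neq a}q_{ab}$. The* switching mechanism *with these rates is the unique probability vector $\varphi(\mathbf y)$ satisfying*

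$$\sum_a\varphi_a(\mathbf y)\,q_{ab}(y_a)=0,\qquad b=0,\dots,k.\tag{2}$$

Thus $\varphi(\mathbf y)$ is the stationary law of a Markov chain in which a subject leaves action $a$ for action $b$ at rate $q_{ab}(y_a)$. The rates may also depend on $\mathbf U$. The subject reacts only to the outcome being experienced, but in a cross-section the action depends on every potential outcome. No switches are observed, and the chain need not actually have been run. The definition only describes a class of functions.

Taking $q_{ab}=1/\lambda_a$ gives the *logit mechanisms* of Luce (1959),

$$\varphi_a(\mathbf y)=\frac{\lambda_a(y_a)}{\sum_b\lambda_b(y_b)}.\tag{3}$$

For $k=1$ these are all the switching mechanisms: the log odds are a function of $y_0$ plus a function of $y_1$. Logistic selection on the gain $y_1-y_0$ is an example. For $k\ge2$ the switching class is larger, because the odds between two actions may depend on a third outcome.

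## 3 Identification, Efficiency Bound, and Sharp Bounds

For the next two theorems we work within a stratum of $\mathbf U$. Fix probability measures $\nu_a$ with bounded support, and let $f(\mathbf y\mid\mathbf z)$ be the density of $\mathbf Y$ given $\mathbf Z$ with respect to $\nu=\bigotimes_a\nu_a$. The outcomes may be discrete or continuous.

**Assumption 3.1** *(i) If $g\in L^2(\nu)$ and $\mathbb E\{g(\mathbf Y)\mid\mathbf Z\}=0$ almost surely, then $g=0$. (ii) The functions $f$ and $\varphi_a$ are bounded and bounded away from zero.*

Part (i) is the usual completeness condition, applied to the vector of potential outcomes. It holds, for example, when $f(\mathbf y\mid \mathbf z)\propto e^{\mathbf y^T\mathbf z}f_0(\mathbf y)$ and the support of $\mathbf Z$ has an interior point. No functional form is imposed on $\varphi$.

Call $(\varphi,f)$ *admissible* if it satisfies Assumption 3.1. Call two pairs *equivalent* if they give the same law of $\mathbf O$. The mechanism is *identified* if all equivalent admissible pairs share it, $\nu$-almost everywhere. The following space is determined by the observed data:

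$$\mathcal N=\big\{h=(h_0,\dots,h_k):\ \mathbb E\,h_A(Y)^2<\infty,\ \ \mathbb E\{h_A(Y)\mid\mathbf Z\}=0\big\}.$$

**Theorem 3.2** *Under Assumption 3.1, $\dim\mathcal N\le k$, and the following are equivalent:*

*(a) $\varphi$ is identified;*

*(b) $\dim\mathcal N=k$;*

*(c) $\varphi$ is a switching mechanism.*

*When they hold, take any basis $h^1,\dots,h^k$ of $\mathcal N$ and put $H_a=(h^1_a,\dots,h^k_a)^T$. Then*

$$\varphi_a(\mathbf y)\ \propto\ \big|\det\,[H_b(y_b)]_{b\ne a}\big|.\tag{4}$$

Formula (4) recovers a function of $k+1$ outcomes from records that contain one outcome each. With two actions, the weights in (3) are the solution, unique up to scale, of

$$\mathbb E\left\{\frac{A}{\lambda_1(Y)}-\frac{1-A}{\lambda_0(Y)}\ \Big|\ \mathbf Z\right\}=0 .$$

When $Y(0)$ is constant, every mechanism is a switching mechanism, with $q_{01}=1$ and $q_{10}=\varphi_0/\varphi_1$. This explains why no restriction is needed under one-sided feedback.

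If the switching form is assumed, Assumption 3.1 can be replaced by the observable condition (b). Indeed, by (2) the columns $(q_{ab})_a$, $b=1,\dots,k$, are linearly independent elements of $\mathcal N$. Under (b) they are a basis, and (4) follows.

Outside the switching class, the failure is severe.

**Theorem 3.3** *Let $k=1$, let Assumption 3.1 hold, and suppose that $\varphi$ is not of the form (3).*

*(i) Every mechanism sufficiently close to $\varphi$ in supremum norm belongs to an equivalent admissible pair.*

*(ii) Suppose also that $\nu_0$ and $\nu_1$ have no atoms. Let $\mu_a$ be any interior point of the convex hull of the support of $\nu_a$, and let $\epsilon>0$. Then some equivalent admissible pair satisfies*

$$\big|\mathbb E\{Y(a)\mid\mathbf Z,A=1-a\}-\mu_a\big|\le\epsilon\quad\text{almost surely},\qquad a=0,1 .$$

By (i), a parametric model for $\varphi$ does not help. For example, with outcomes supported on intervals, the probit model $\varphi_1=\Phi\{\eta_0+\eta_1(y_1-y_0)\}$ is unidentified at every $\eta_1\neq0$, whereas its logistic counterpart is identified. By (ii), the closure of the identified set for $V(\pi)$ is the no-assumption interval of Manski (1990). Because an arbitrarily small departure from (3) has this effect, the switching form should be treated in practice as a modelling assumption. The next result gives all of its testable content.

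From here on we restore $\mathbf U$ and drop Assumption 3.1. In particular, $\mathbf Y$ need not have a density.

**Theorem 3.4** *Fix rates $q_{ab}$ and put $\rho=(q_{A1}(Y),\dots,q_{Ak}(Y))^T$. A law of $\mathbf O$ with bounded $Y$ is generated by this switching mechanism and some law of $(\mathbf X,\mathbf Y)$ if and only if*

$$\mathbb E(\rho\mid\mathbf X)=0.\tag{5}$$

Suppose the rates are smooth in a finite-dimensional parameter $\eta$. By Theorem 3.4, the observed-data model is exactly the moment model (5). For such models, under the usual regularity conditions, Chamberlain (1987) gives the efficient score

$$S_{\eta,\rm eff}=-\,\mathbb E(\partial\rho/\partial\eta^T\mid\mathbf X)^T\;\mathbb E(\rho\rho^T\mid\mathbf X)^{-1}\rho$$

and the efficiency bound $\mathrm{Var}(S_{\eta,\rm eff})^{-1}$. Under one-sided feedback, $\rho=1-A/\varphi_1$, and we recover Theorem 3.3 of Anonymous (n.d.).

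We next ask what the mechanism reveals about values. For a logit mechanism, $\kappa(\mathbf x)=\mathbb E\{\mathbb I(A=a)/\lambda_a(Y)\mid\mathbf x\}$ does not depend on $a$. Define the identified probability measures

$$Q_a(dy\mid\mathbf x)=\frac{\mathbb P(A=a,\,Y\in dy\mid\mathbf x)}{\kappa(\mathbf x)\lambda_a(y)} .$$

Let $\alpha_a$ and $\beta_a$ be the quantile functions of $y$ and of $\lambda_a(y)$ under $Q_a(\cdot\mid\mathbf x)$. Put

$$\overline m_a(\mathbf x)=\mathbb E\{\mathbb I(A=a)Y\mid\mathbf x\}+\kappa(\mathbf x)\sum_{b\ne a}\int_0^1\alpha_a(t)\beta_b(t)\,dt,$$

and define $\underline m_a$ in the same way with $\beta_b(1-t)$ in place of $\beta_b(t)$.

**Theorem 3.5** *Given a logit mechanism (3), the laws of $\mathbf Y$ given $\mathbf X=\mathbf x$ that fit the observed data are exactly*

$$F(d\mathbf y\mid\mathbf x)=\kappa(\mathbf x)\sum_b\lambda_b(y_b)\;Q(d\mathbf y\mid\mathbf x),\tag{6}$$

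*where $Q$ is any coupling of $Q_0,\dots,Q_k$. The sharp identified set for $V(\pi)$ is*

$$\big[\,\mathbb E\,\underline m_{\pi(\mathbf X)}(\mathbf X),\ \ \mathbb E\,\overline m_{\pi(\mathbf X)}(\mathbf X)\,\big].$$

*We have $\underline m_a(\mathbf x)=\overline m_a(\mathbf x)$ if and only if $Q_a$ is a point mass or every $\lambda_b$, $b\ne a$, is $Q_b$-almost surely constant. If the potential outcomes are comonotone given $\mathbf X$ (rank invariance), their joint law and all values are point identified.*

Only a coupling remains unknown, and a randomized trial also leaves a coupling unknown. Here it affects the means, but the next section shows that it does so only at second order.

## 4 Decision Evaluation and Learning

We return to general switching mechanisms. Put

$$\tau_a=m_a-m_0,\qquad \sigma^2(\mathbf x)=\sum_a\mathrm{Var}\{Y(a)-Y(0)\mid\mathbf x\},\qquad\sigma^2=\mathbb E\,\sigma^2(\mathbf X).$$

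Thus $\sigma$ measures the heterogeneity of effects that the covariates do not explain. It can be zero even when the outcomes are noisy and strongly selected.

**Assumption 4.1** *$|Y(a)|\le1$, and $\varphi$ is a switching mechanism. Its rates $q_{ab}(\mathbf u,\cdot)$, $a\ne b$, are twice continuously differentiable maps from $\mathbb R$ to $[1,B]$, with first and second derivatives bounded by $\ell\le1$.*

Any such extension of the rates beyond the range of the outcomes may be used. Below, $C$ denotes constants depending only on $k$ and $B$.

**Step I: pilot effects.** By (2), $\mathbb E(\rho\mid\mathbf X,\mathbf Y)=0$. So $\rho$ acts as an instrument manufactured from the SV. Define $\delta^*(\mathbf x)\in\mathbb R^{k+1}$ by the linear equations

$$\mathbb E\big[\rho\,\{Y-\delta^*_A(\mathbf X)\}\mid\mathbf X\big]=0,\qquad\delta^*_0=0.\tag{7}$$

**Step II: scores.** Take a pilot $\delta(\mathbf x)$ with $\delta_0=0$ and entries clipped to $[-2,2]$. For each action $a$ and each $\mathbf x$, solve the linear differential equations

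$$\varphi_b\,\theta_b'(t)+\sum_j(\partial_b\varphi_j)\,\theta_j(t)=\mathbb I(b=a),\qquad\theta_b(0)=\delta_a,\qquad b=0,\dots,k.\tag{8}$$

Here $\partial_b=\partial/\partial y_b$, and $\varphi$ and its derivatives are evaluated at $\delta+t\mathbf 1$. The score for action $a$ is

$$\psi_a(\mathbf O)=\theta_A\{Y-\delta_A(\mathbf X)\}.$$

If $\varphi$ depends only on $y_a$, then $\psi_a=\delta_a+\mathbb I(A=a)(Y-\delta_a)/\varphi_a$. This is the form of both the doubly robust score under NUC and the score of Anonymous (n.d.).

**Theorem 4.2** *Under Assumption 4.1, (7) has a unique solution, and $|\delta^*(\mathbf x)-\tau(\mathbf x)|\le C\sigma(\mathbf x)$. For every pilot $\delta$,*

$$\big|\mathbb E(\psi_a\mid\mathbf x)-m_a(\mathbf x)\big|\le C\ell\,\big\{\sigma^2(\mathbf x)+|\delta(\mathbf x)-\tau(\mathbf x)|^2\big\}.$$

*Hence the mechanism and the observed law determine all values $V(\pi)$ simultaneously to within $C\ell\sigma^2$.*

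To learn a rule, compute estimates $\widehat\varphi$ and $\widehat\delta$ from an independent sample. We require $\widehat\varphi$ to satisfy the conditions of Assumption 4.1 with $\ell=1$, and $\widehat\delta_0=0$. Write

$$\epsilon_\varphi=\|\widehat\varphi-\varphi\|_\infty+\|\nabla_{\mathbf y}\widehat\varphi-\nabla_{\mathbf y}\varphi\|_\infty,\qquad\epsilon_\delta^2=\mathbb E|\widehat\delta(\mathbf X)-\delta^*(\mathbf X)|^2 .$$

Form scores $\widehat\psi_a$ from $\widehat\varphi$ and the clipped $\widehat\delta$. Let $\widehat V(\pi)=\mathbb P_n\widehat\psi_{\pi(\mathbf X)}$, and let $\widehat\pi$ maximize $\widehat V$ over a countable class $\Pi$. This is a cost-sensitive classification problem. Suppose that, for each $a$, the sets $\{\pi=a\}$, $\pi\in\Pi$, have VC dimension at most $v$, where $v\geq1$.

**Theorem 4.3** *(i) Under Assumption 4.1, conditionally on the first sample, both $\mathbb E\sup_{\Pi}|\widehat V-V|$ and the regret $\sup_\Pi V-\mathbb EV(\widehat\pi)$ are at most*

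$$C\left\{\sqrt{v/n}+\ell\sigma^2+\epsilon_\varphi+\ell\epsilon_\delta^2\right\}.$$

*(ii) Let $k=1$, $B\ge3$ and $\ell,\sigma_0\in[0,1]$, and let $\Pi$ have VC dimension exactly $v\le n$. For every learning method, even one that knows $\varphi$, there is a law satisfying Assumption 4.1 with $\sigma\le\sigma_0$ under which the regret is at least $c\,(\sqrt{v/n}+\ell\sigma_0^2)$. The constant $c>0$ is universal.*

The method therefore has optimal order when a parametric mechanism is estimated at rate $n^{-1/2}$ and the pilot at rate $n^{-1/4}$. It requires no density estimate. We do not establish rates for $\epsilon_\varphi$ when the mechanism is estimated nonparametrically.

## 5 A Numerical Illustration

Consider two actions, a binary outcome and an SV with three levels. Table 1 lists an observed law. Its three rows have rank 3 and are orthogonal to $(-3,-2,12,3)$. Within the switching class, this identifies $\lambda_0=(4,6)$ and $\lambda_1=(1,4)$ up to a common factor. Selection thus depends on both outcomes.

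By (6), $\tau_1=\kappa\{8Q(0,1)-7Q(1,0)\}$, and varying the coupling gives the last column. The optimal action is identified at every level. An analysis based on NUC chooses the wrong action at two of the three levels. The no-assumption intervals have width 1.

Table 1: An exact example. Cells are ordered as $(A,Y)=(0,0),(0,1),(1,0),(1,1)$.

| $z$ | Cell probabilities | Effect under NUC | Sharp set for $\tau_1(z)$ |
|---|---|---|---|
| 1 | $(6,9,2,4)/21$ | $0.067$ | $[-1/6,\,-5/42]$ |
| 2 | $(6,9,1,8)/24$ | $0.289$ | $[1/6,\,5/24]$ |
| 3 | $(6,27,2,16)/51$ | $0.071$ | $[-7/102,\,-2/51]$ |

## References

Anonymous. A shadow variable approach to causal decision making with one-sided feedback. Manuscript, n.d.

S. Bonhomme. Functional differencing. *Econometrica*, 2012.

M. Bücker. The price of a weak shadow variable: inference under nonignorable missingness as relevance vanishes. arXiv:2610.14695, 2026.

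S. Cambanis, G. Simons, and W. Stout. Inequalities for $Ek(X,Y)$ when the marginals are fixed. *Z. Wahrscheinlichkeitstheorie verw. Gebiete*, 1976.

G. Chamberlain. Asymptotic efficiency in estimation with conditional moment restrictions. *Journal of Econometrics*, 1987.

G. Chamberlain. Binary response models for panel data: identification and information. *Econometrica*, 2010.

H. Chen, D. Simchi-Levi, and R. Xiong. AI-generated measurements for identification and inference with missing data: a weak shadow variable approach. arXiv:2602.16061, 2026.

L. Davezies, X. D'Haultfœuille, and M. Mugnier. Fixed-effects binary choice models with three or more periods. *Quantitative Economics*, 2023.

X. D'Haultfœuille. A new instrumental method for dealing with endogenous selection. *Journal of Econometrics*, 2010.

X. D'Haultfœuille and A. Maurel. Inference on an extended Roy model, with an application to schooling decisions in France. *Journal of Econometrics*, 2013.

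L. P. Hansen and J. A. Scheinkman. Back to the future: generating moment implications for continuous-time Markov processes. *Econometrica*, 1995.

J. J. Heckman and B. E. Honoré. The empirical content of the Roy model. *Econometrica*, 1990.

T. Kitagawa and A. Tetenov. Who should be treated? Empirical welfare maximization methods for treatment choice. *Econometrica*, 2018.

W. Li, W. Miao, and E. Tchetgen Tchetgen. Nonparametric inference about mean functionals of nonignorable nonresponse data without identifying the joint distribution. arXiv:2110.05776, 2021.

R. D. Luce. *Individual Choice Behavior*. Wiley, 1959.

C. F. Manski. Nonparametric bounds on treatment effects. *American Economic Review*, 1990.

W. Miao, L. Liu, E. Tchetgen Tchetgen, and Z. Geng. Identification, doubly robust estimation, and semiparametric efficiency theory of nonignorable missing data with a shadow variable. arXiv:1509.02556, 2015.

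C. Park, D. B. Richardson, and E. Tchetgen Tchetgen. Single proxy control. *Biometrics*, 2024.

S. Ragain and J. Ugander. Pairwise choice Markov chains. *Advances in Neural Information Processing Systems*, 2016.

J. M. Robins. Correcting for non-compliance in randomized trials using structural nested mean models. *Communications in Statistics: Theory and Methods*, 1994.

E. Tchetgen Tchetgen. The control outcome calibration approach for causal inference with unobserved confounding. *American Journal of Epidemiology*, 2014.

E. Tchetgen Tchetgen, L. Wang, and B. Sun. Discrete choice models for nonmonotone nonignorable missing data: identification and inference. *Statistica Sinica*, 2018.

F. Wu and Y. Xin. Estimating nonseparable selection models: a functional contraction approach. Preprint, 2024.

## A Related Work

**Shadow Variables** D'Haultfœuille (2010) and Miao et al. (2015) identify the law of a missing outcome under completeness. Li et al. (2021) identify mean functionals without it, and Chen et al. (2026) and Bücker (2026) study weak SVs. In causal inference, Tchetgen Tchetgen (2014) and Park et al. (2024) use a proxy of this kind, under rank preservation or under independence given $Y(0)$ alone. In these works, selection effectively depends on an outcome that is seen in some records. Tchetgen Tchetgen et al. (2018) use logit choice among missingness patterns, one of which is complete. We know of no earlier characterization for the case with no complete records.

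**Selection on Several Outcomes** Heckman & Honoré (1990) and D'Haultfœuille & Maurel (2013) identify Roy models, in which a maximization rule gives selection its structure. Wu & Xin (2024) recover conditionally independent potential outcomes from a given selection function. Theorem 3.2 imposes neither a form on selection nor independence across outcomes.

**Borrowed Ideas** The special role of the logit parallels Chamberlain's (2010) theorem for binary panel data. Davezies et al. (2023) found further identified panel models with more periods. Obtaining moment conditions from the kernel of an adjoint operator is the idea of functional differencing (Bonhomme, 2012). Generator-based moments appear in Hansen & Scheinkman (1995), and stationary laws serve as choice probabilities in Ragain & Ugander (2016). Equation (7) has the form of g-estimation (Robins, 1994), with $\rho$ in place of the centered action.

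## B The Observation Operator

Assumption 3.1 is in force here, and $c_0>0$ is a lower bound for all $\varphi_a$. Let $\mathcal H=\bigoplus_aL^2(\nu_a)$. For a bounded function $d=(d_0,\dots,d_k)$ of $\mathbf y$, define $L_d:L^2(\nu)\to\mathcal H$ and its adjoint by

$$(L_dg)_a(y_a)=\int d_a(\mathbf y)g(\mathbf y)\prod_{b\ne a}\nu_b(dy_b),\qquad (L_d^*h)(\mathbf y)=\sum_ad_a(\mathbf y)h_a(y_a).$$

Both operators are bounded in the $L^2$ and $L^\infty$ norms by a constant times $\|d\|_\infty$.

Write $L=L_\varphi$. The density of $(A,Y)$ given $\mathbf Z=\mathbf z$ is $p(\cdot\mid \mathbf z)=Lf(\cdot\mid\mathbf z)$, which is bounded and bounded away from zero. Since $\mathbb E\{h_A(Y)\mid\mathbf Z\}=\mathbb E\{L^*h(\mathbf Y)\mid\mathbf Z\}$, completeness gives

$$\mathcal N=\ker L^*.\tag{9}$$

**Lemma B.1** *Let $h^1,\dots,h^r\in\mathcal N$ be linearly independent, and put $H_a=(h^1_a,\dots,h^r_a)^T$. Then each $H_a$ is essentially bounded, the matrix $H(\mathbf y)=[H_0(y_0),\dots,H_k(y_k)]$ has rank $r$ for almost every $\mathbf y$, and $r\le k$.*

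*Proof.* By (9), $H(\mathbf y)\varphi(\mathbf y)=0$ almost everywhere. By Fubini's theorem, for almost every $\mathbf y$ this identity holds at $\mathbf y$ and also, for each $a$, after $y_a$ is replaced by $\nu_a$-almost any $t$. Fix such a $\mathbf y$. The replaced identity gives $|H_a(t)|\le c_0^{-1}\sum_{b\ne a}|H_b(y_b)|$, which proves boundedness.

If $w^TH(\mathbf y)=0$, the same identity gives $w^TH_a(t)=0$ for almost every $t$ and every $a$. Linear independence forces $w=0$, so the rank is $r$. The matrix has $k+1$ columns and the nonzero null vector $\varphi(\mathbf y)$, so $r\le k$. □

**Lemma B.2** *There is a linear map $R:\mathcal N^\perp\to L^2(\nu)$ with $LR=I$ that is bounded in both the $L^2$ and $L^\infty$ norms.*

*Proof.* Write $LL^*=T_1+T_2$. The operator $T_1$ multiplies $h_a$ by $\int\varphi_a^2\prod_{b\neq a}d\nu_b\in[c_0^2,1]$. The operator $T_2$ collects the terms involving $h_b$ for $b\ne a$. It is an integral operator with bounded kernel, so it is compact and maps $L^2$ boundedly into $L^\infty$.

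Hence $LL^*$ is a self-adjoint Fredholm operator with kernel $\mathcal N$, and it has a bounded inverse on $\mathcal N^\perp$. Set $R=L^*(LL^*)^{-1}$. If $p\in\mathcal N^\perp$ is bounded and $h=(LL^*)^{-1}p$, then $h=T_1^{-1}(p-T_2h)$. Thus $\|h\|_\infty$, and with it $\|Rp\|_\infty$, is at most a constant times $\|p\|_\infty$. □

**Lemma B.3** *Let $\varphi'$ be a mechanism bounded away from zero. Let $M$ be a bounded operator on $L^2(\nu)$ with dense range and $L_{\varphi'}M=L$. If $f'(\cdot\mid\mathbf z)=Mf(\cdot\mid\mathbf z)$ is bounded and bounded below by a positive constant, then $(\varphi',f')$ is admissible and equivalent to $(\varphi,f)$.*

*Proof.* We have $L_{\varphi'}f'=p$. Summing over $a$ and integrating shows that $f'$ integrates to one, so the pairs are equivalent. If $\langle g,f'(\cdot\mid\mathbf Z)\rangle=0$ almost surely, then $M^*g=0$ by completeness of $f$. Dense range gives $g=0$. □

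## C Technical Proofs

### C.1 Proof of Theorem 3.2

*Proof.* Lemma B.1 gives $\dim\mathcal N\le k$.

**(b) implies (a) and (4).** The matrix $H(\mathbf y)$ is determined by the observed law and has rank $k$. Its kernel is therefore spanned by the vector of cofactors

$$D_a(\mathbf y)=(-1)^a\det[H_b(y_b)]_{b\ne a}.$$

By (9), the mechanism of every equivalent admissible pair lies in this kernel. Its entries sum to one, so it is unique, and

$$D_a(\mathbf y)=\Delta(\mathbf y)\varphi_a(\mathbf y),\qquad\Delta=\sum_aD_a\ne0.\tag{10}$$

**(a) implies (b).** Suppose $r=\dim\mathcal N<k$, and form $H$ from a basis. At each $\mathbf y$, the equations $\sum_ad_a=0$ and $H(\mathbf y)d=0$ are at most $k$ constraints on $d\in\mathbb R^{k+1}$. Choose a measurable unit solution $d(\mathbf y)$, for instance by normalizing the first nonzero projection of a coordinate vector onto the solution space.

Then $L_d^*$ vanishes on $\mathcal N$, so $L_d$ maps into $\mathcal N^\perp$. For small $\epsilon>0$, $\varphi'=\varphi+\epsilon d$ is a mechanism bounded away from zero, and

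$$L_{\varphi'}=L+\epsilon L_d=L(I+\epsilon RL_d).$$

By Lemma B.2, the Neumann series for $M=(I+\epsilon RL_d)^{-1}$ converges in both norms, and $\|Mf-f\|_\infty=O(\epsilon)$. Lemma B.3 gives an equivalent admissible pair with $\varphi'\ne\varphi$.

**(c) implies (b).** By (2), the columns $(q_{ab})_a$, $b=1,\dots,k$, lie in $\ker L^*$. The right kernel of an irreducible generator consists of the constant vectors. These $k$ columns are therefore linearly independent.

**(b) implies (c).** We first bound the cofactors away from zero. The cofactor $D_a$ does not involve $y_a$. If (10) holds at two points $\mathbf y,\mathbf y'$ that differ only in coordinate $a$, it follows that

$$\Delta(\mathbf y)/\Delta(\mathbf y')=\varphi_a(\mathbf y')/\varphi_a(\mathbf y)\ge c_0 .$$

For $\nu\otimes\nu$-almost every pair $(\mathbf y,\mathbf y')$, (10) holds at all points obtained by mixing their coordinates. Changing one coordinate at a time gives $\Delta(\mathbf y)/\Delta(\mathbf y')\ge c_0^{k+1}$. Fixing a suitable $\mathbf y'$ shows that $\Delta$ has constant sign and is bounded away from zero. After changing the sign of $h^1$ if needed, $D_b\ge c_1>0$ almost everywhere, for every $b$.

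Let $K_a\subset\mathbb R^k$ be the convex hull of the essential range of $H_a$. It is compact by Lemma B.1. Since $\nu$ is a product measure and the determinant is continuous and multilinear,

$$(-1)^b\det[x_a]_{a\ne b}\ge c_1\qquad\text{for all choices of }x_a\in K_a .$$

Such vectors $(x_a)_{a\ne b}$ are always linearly independent. Hence the origin is not in the convex hull of $\bigcup_{a\ne b}K_a$. By strict separation, there is $w_b\in\mathbb R^k$ with $w_b^Tx\ge1$ on that union.

Now fix one $\mathbf y$ at which $H(\mathbf y)$ has rank $k$, $H(\mathbf y)\varphi(\mathbf y)=0$, and $H_a(y_a)\in K_a$ for all $a$. The matrix $G_{ab}=w_b^TH_a(y_a)$ has positive off-diagonal entries and the positive left null vector $\varphi(\mathbf y)$. For large $s$, the matrix $G+sI$ is positive and has Perron root $s$. By the Perron–Frobenius theorem, $G\gamma=0$ for some positive vector $\gamma$. This says that $\sum_b\gamma_bw_b$ is orthogonal to all columns of $H(\mathbf y)$. Therefore $\sum_b\gamma_bw_b=0$.

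Define

$$q_{ab}(t)=\gamma_b\,w_b^TH_a(t).$$

For $a\ne b$, these functions are bounded and at least $\gamma_b$ almost everywhere. They satisfy $\sum_bq_{ab}=0$. Finally, (2) follows from $H\varphi=0$. □

### C.2 Proof of Theorem 3.3

*Proof.* By Theorem 3.2, $\mathcal N=\{0\}$. By Lemma B.2, $L$ is onto $\mathcal H$.

(i) In the proof that (a) implies (b), we may now take any $d$ with $d_0=-d_1$ and $\|d\|_\infty\le1$. The permitted range of $\epsilon$ does not depend on $d$.

(ii) **A mechanism that fits the data.** By exponential tilting, choose densities $g_a$ with respect to $\nu_a$ that have mean $\mu_a$ and are bounded and bounded away from zero. Lyapunov's theorem states that a finite nonatomic vector measure has convex range. It gives functions $s_a$ with values $\pm1$ such that

$$\int s_ag_a\,d\nu_a=\int y\,s_a(y)g_a(y)\,\nu_a(dy)=0 .$$

Put $s(\mathbf y)=s_0(y_0)s_1(y_1)$. For $t\in(0,1]$, let $\varphi_1^t=(1+ts)/2$, $\varphi_0^t=(1-ts)/2$ and $L_t=L_{\varphi^t}$. For $h\in\mathcal H$, define

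$$(Wh)(\mathbf y)=(1+s)\,h_1(y_1)g_0(y_0)+(1-s)\,h_0(y_0)g_1(y_1).$$

Using $s^2=1$ and $\int s_ag_a\,d\nu_a=0$ gives $L_1W=I$. As $t\to1$, $L_tW\to I$ in both operator norms. Hence $R_t=W(L_tW)^{-1}$ exists for $t$ near 1, satisfies $L_tR_t=I$, and converges to $W$ in both norms.

**Restoring completeness.** We claim that $\ker L$ has infinite dimension. Let $r_n^0$ and $r_n^1$ be orthonormal sequences with values $\pm1$ in $L^2(\nu_0)$ and $L^2(\nu_1)$. Put $r_n(\mathbf y)=r_n^0(y_0)r_n^1(y_1)$. Bessel's inequality and dominated convergence give $Lr_n\to0$. If $\ker L$ had finite dimension, $I-RL$ would have finite rank. Then $r_n=RLr_n+(I-RL)r_n\to0$, contradicting $\|r_n\|=1$.

Take an infinite orthonormal sequence $e_j$ in $\ker L$. Take bounded functions $b_j$ whose span is dense in $\ker L_t$, obtained by applying $I-R_tL_t$ to a countable dense set of bounded functions. Rescale them so that $\sum_j\|b_j\|_\infty\le1$. For $t<1$, set

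$$Mg=R_tLg+(1-t)\sum_j\langle g,e_j\rangle b_j .$$

Then $L_tM=L$. Since $Me_j=(1-t)b_j$, the closure of the range of $M$ contains $\ker L_t$. Given any $g$, choose $g'$ with $Lg'=L_tg$. Then $g-Mg'\in\ker L_t$. Thus $M$ has dense range.

**Conclusion.** As $t\to1$, $f'=Mf$ converges uniformly to $Wp$. At each point, $Wp$ equals $2p_1g_0$ or $2p_0g_1$, so it is bounded and bounded away from zero. Lemma B.3 therefore applies for $t<1$ near 1. Moreover, uniformly in $\mathbf z$,

$$\int y_0\,\varphi_1^tf'\,d\nu\ \longrightarrow\ \int y_0(1+s)\,p_1g_0\,d\nu=\mu_0\,\mathbb P(A=1\mid\mathbf z).$$

Dividing by $\mathbb P(A=1\mid\mathbf z)\geq c_0$ proves the claim for $a=0$. The case $a=1$ is symmetric. □

### C.3 Proof of Theorem 3.4

*Proof.* Necessity follows from (1) and (2).

For sufficiency, fix $\mathbf x$ and put $H_a=(q_{a1},\dots,q_{ak})^T$. At every $\mathbf y$, the matrix $H(\mathbf y)$ has rank $k$ and null vector $\varphi(\mathbf y)$. As in C.1, (10) holds and $\Delta$ has constant sign and is bounded away from zero.

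Let $P_a$ be the law of $Y$ given $A=a$ and $\mathbf X=\mathbf x$, chosen arbitrarily if that action has probability zero. Define the probability measure

$$F(d\mathbf y)\ \propto\ \Delta(\mathbf y)\prod_aP_a(dy_a).$$

Put $\bar H_b=\int H_b\,dP_b$, and let $\bar D_a$ be the cofactors of $\bar H=[\bar H_0,\dots,\bar H_k]$. By multilinearity, $\bar D_a=\int D_a\prod_{b\ne a}dP_b\ne0$. Under $F$ and $\varphi$, the probability of $\{A=a,\,Y\in dy\}$ is therefore proportional to $\bar D_aP_a(dy)$.

The vector $(\bar D_a)_a$ spans the kernel of $\bar H$. By (5), the observed action probabilities lie in that kernel. Hence $F$ reproduces the observed law. □

### C.4 Proof of Theorem 3.5

*Proof.* Fix $\mathbf x$. Given $F$, define a measure $Q$ by (6). The probability of $\{A=a,\,Y\in dy\}$ is $\kappa\lambda_a(y)$ times the $a$-th marginal of $Q$. So $F$ fits the data exactly when these marginals are $Q_0,\dots,Q_k$. Conversely, for any coupling, (6) has total mass $\sum_b\mathbb P(A=b\mid\mathbf x)=1$.

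By (6),

$$m_a=\mathbb E\{\mathbb I(A=a)Y\mid\mathbf x\}+\kappa\sum_{b\ne a}\int y_a\lambda_b(y_b)\,dQ .$$

The expected product of two variables with given marginals is largest under the comonotone coupling and smallest under the antitone one (Cambanis et al., 1976). This gives $\underline m_a\le m_a\le\overline m_a$.

All terms attain their upper bounds together. Draw $T$ uniformly on $(0,1)$, set $y_a=\alpha_a(T)$, and draw each other $y_b$ from $Q_b$ conditionally on $\lambda_b(y_b)=\beta_b(T)$. Using $\beta_b(1-T)$ attains the lower bounds. Apply these couplings with $a=\pi(\mathbf x)$ at each $\mathbf x$, and take mixtures, to obtain the whole interval.

For the criterion for equality, note that

$$\overline m_a-\underline m_a=\frac\kappa2\sum_{b\ne a}\int_0^1\{\alpha_a(t)-\alpha_a(1-t)\}\{\beta_b(t)-\beta_b(1-t)\}\,dt .$$

Each integrand is nonnegative. Its integral is positive exactly when both quantile functions are nonconstant.

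Finally, $F$ and $Q$ have the same support. If $F$ is comonotone, then $Q$ is the unique comonotone coupling, and (6) identifies $F$. □

### C.5 Proof of Theorem 4.2

*Proof.* The stationary law is a positive smooth function of the rates on the compact set $[1,B]^{k(k+1)}$. Hence $\varphi_a\ge1/C$, and the first and second derivatives of $\varphi$ are bounded by $C\ell$. Fix $\mathbf x$.

**The pilot.** Put $G_{ab}=\mathbb E\{\mathbb I(A=a)q_{ab}(Y)\mid\mathbf x\}$. Its rows sum to zero by definition, and its columns sum to zero by (2). Its off-diagonal entries are at least $1/C$. For any $w$ with $w_0=0$,

$$-w^TGw=\tfrac12\sum_{a\ne b}G_{ab}(w_a-w_b)^2\ge|w|^2/C .$$

The submatrix $(G_{ab})_{a,b\ge1}$ therefore has an inverse of norm at most $C$. Its transpose is the coefficient matrix of (7), so the solution exists and is unique.

Since $\mathbb E(\rho\mid\mathbf X,\mathbf Y)=0$, we have $\mathbb E\{\rho\,Y(0)\mid\mathbf x\}=0$. Consequently,

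$$\mathbb E\{\rho\,(\delta_A^*-\tau_A)\mid\mathbf x\}=\mathbb E\big[\rho\,\{Y(A)-Y(0)-\tau_A\}\mid\mathbf x\big].$$

The right side has norm at most $C\sigma(\mathbf x)$. Thus $|\delta^*-\tau|\le C\sigma(\mathbf x)$.

**The score.** We have $\mathbb E(\psi_a\mid\mathbf x,\mathbf Y)-Y(a)=g(\mathbf Y)$, where

$$g(\mathbf y)=\sum_j\varphi_j(\mathbf y)\,\theta_j(y_j-\delta_j)-y_a .$$

Equation (8) says exactly that $\nabla g=0$ on the line $\{\delta+t\mathbf 1\}$. The initial condition gives $g(\delta)=0$, so $g$ also vanishes on that line.

By Grönwall's inequality, $\theta$ and $\theta'$ are bounded by $C$ on $[-3,3]$. Differentiating (8) gives $|\theta''|\le C\ell$ there. Every term in the Hessian of $g$ contains a derivative of $\varphi$ or a factor $\theta''$. The Hessian is therefore bounded by $C\ell$ on the cube $\delta+[-3,3]^{k+1}$.

This cube contains $\mathbf Y$ and the point $\delta+Y(0)\mathbf 1$ of the line. Taylor's theorem gives

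$$|g(\mathbf Y)|\le C\ell\sum_b\{Y(b)-Y(0)-\delta_b\}^2 .$$

Taking conditional expectations proves the bias bound. Because $|\tau_b|\le2$, clipping $\delta^*$ does not increase its distance from $\tau$. This proves the final claim. □

### C.6 Proof of Theorem 4.3

*Proof.* (i) Let $\psi_a$ use the true mechanism and the clipped $\widehat\delta$. After solving (8) for $\theta'$, the coefficients under $\varphi$ and $\widehat\varphi$ are bounded by $C$ and differ by at most $C\epsilon_\varphi$. Grönwall's inequality gives $|\widehat\psi_a|\le C$ and $|\widehat\psi_a-\psi_a|\le C\epsilon_\varphi$.

The clipped pilot is within $|\widehat\delta-\delta^*|+C\sigma(\mathbf x)$ of $\tau$. By Theorem 4.2,

$$\sup_\pi\big|\mathbb E\widehat\psi_{\pi(\mathbf X)}-V(\pi)\big|\le C(\epsilon_\varphi+\ell\sigma^2+\ell\epsilon_\delta^2).$$

For a bounded function $g$ and a countable class of sets $S$ with VC dimension at most $v$, the standard maximal inequality (e.g., Kitagawa & Tetenov, 2018) states that

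$$\mathbb E\sup_S|(\mathbb P_n-\mathbb P)\,g\,\mathbb I_S|\le C\|g\|_\infty\sqrt{v/n}.$$

Apply it to each $\widehat\psi_a$ to bound $\mathbb E\sup_\Pi|\widehat V-V|$. The regret is at most twice that quantity.

(ii) We bound the two terms separately. Their maximum is at least half their sum.

**The heterogeneity term.** Put $\mathbf X$ at a single point where $\Pi$ allows both actions. Take $q_{10}=2$ and $q_{01}(y)=2-\ell\sin y$, so that $\lambda_1=1/2$ and $\lambda_0=1/q_{01}$. Let $s=\sigma_0/2$ and $\beta=\ell\sin s$. Let $\xi=\pm1$ have probabilities proportional to $\lambda_0(s\xi)+1/2$. Then

$$\mathbb E\xi=\frac{2\beta}{8-\beta^2}\ge\frac{\ell s}8 .$$

Put $d=s\,\mathbb E\xi$, and consider the two laws

$$Y(0)=s\xi,\qquad Y(1)=d\pm s\xi .$$

Both satisfy Assumption 4.1, with $\sigma\le2s=\sigma_0$. In both, $\xi$ is uniform under the measure $Q$ of (6). The marginals of $Q$ therefore agree, and so do the observed laws. The average effects are $d$ and $-d$. Every method has regret at least $d/2\ge\ell\sigma_0^2/64$ under one of the two laws.

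**The sampling term.** Take constant rates, and let $\mathbf X$ be uniform on $v$ points shattered by $\Pi$. Let $Y(0)$ have a fixed density supported on $[-1/2,1/2]$ with finite Fisher information for location. At the $j$-th point, set $Y(1)=Y(0)+\omega_jd$, where $\omega_j=\pm1$ and $d=c_2\sqrt{v/n}$. Then $\sigma=0$.

Flipping one sign changes the law of the sample by a squared Hellinger distance of order at most $nd^2/v=c_2^2$. For small $c_2$, the total variation distance is at most $1/2$. Averaged over uniformly random signs, any method then errs at each point with probability at least $1/4$. Each error costs $d/v$, so the regret is at least $d/4$ for some choice of signs. □
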